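# A short proof of the Dykstra-like theorem for two monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke and Combettes extended Dykstra's algorithm to two maximal monotone operators on a real Hilbert space. They showed that the iterates converge strongly to the resolvent of the sum at the starting point when this resolvent is defined there, and that otherwise both correction sequences tend to infinity in norm. We derive both assertions from one telescoping inequality, by comparing the algorithm with a constant sequence and with its own shifts. No duality and no fixed point theory are needed. We also give a direct proof of their sharper theorem for two proper lower semicontinuous convex functions whose domains intersect.

**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 47J25, 65K05, 90C25.

**Keywords:** Dykstra's algorithm, maximal monotone operator, proximity operator, resolvent, strong convergence

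## 1 Introduction

We work in a real Hilbert space $\mathcal H$, with scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $\mathbb N=\{0,1,2,\dots\}$.

Let $A$ and $B$ be maximal monotone operators on $\mathcal H$, with resolvents $J_A$ and $J_B$. To evaluate the resolvent of $A+B$ at $z\in\mathcal H$, one can set $x_0=z$, $p_0=q_0=0$, and

$$
(\forall n\in\mathbb N)\qquad
\begin{cases} y_n=J_B(x_n+p_n)\\ p_{n+1}=x_n+p_n-y_n\end{cases}
\quad\text{and}\quad
\begin{cases} x_{n+1}=J_A(y_n+q_n)\\ q_{n+1}=y_n+q_n-x_{n+1}.\end{cases}
\tag{1.1}
$$

When the resolvents are projectors, this is the method of Dykstra [10], for which the following result is classical.

**Theorem 1.1 (Boyle–Dykstra)** [6] *Suppose that $J_A$ and $J_B$ are the projectors onto closed convex sets $U$ and $V$ with $U\cap V\neq\varnothing$. Then $(x_n)_{n\in\mathbb N}$ and $(y_n)_{n\in\mathbb N}$ converge strongly to the projection of $z$ onto $U\cap V$.*

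For general $A$ and $B$, Bauschke and Combettes [3, Theorem 2.4] established a dichotomy. If $J_{A+B}z$ exists, then it is the strong limit of $(x_n)$ and $(y_n)$. Otherwise, $\|p_n\|\to+\infty$ and $\|q_n\|\to+\infty$. Their proof converts (1.1) into alternating resolvents of two auxiliary operators, links the two problems by Attouch–Théra duality, and invokes [5, Theorems 3.3 and 3.5]. Other iterations for the resolvent of a sum are studied in [1, 8, 9].

The difficult half of the dichotomy is the second, because a solution must be produced from a bounded *subsequence*. Nonexpansiveness does not suffice for this: Edelstein [11] constructed an isometry without fixed points that has an orbit with a bounded subsequence. The proofs known to us rest on the theorem that the orbits of a fixed point free map tend to infinity if the map is strongly nonexpansive (Bruck and Reich [7, Corollary 1.4]) or averaged (Baillon, Bruck, and Reich [2]).

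Our aim is to prove the whole dichotomy without these tools. This is done in Section 2, where the inequality that gives the first half is shown to give the second as well. In Section 3 we prove, just as directly, the refinement [3, Theorem 3.3] for convex functions with intersecting domains, which contains Theorem 1.1.

## 2 The dichotomy for two monotone operators

We begin with the definitions and with the one consequence of maximality that the argument uses.

**Notation 2.1** An operator $M\colon\mathcal H\to2^{\mathcal H}$ has graph $\operatorname{gra}M=\{(a,u)\mid u\in Ma\}$, range $\operatorname{ran}M$, and resolvent $J_M=(\mathrm{Id}+M)^{-1}$. It is monotone if $\langle a-b\mid u-v\rangle\ge0$ for all $(a,u)$ and $(b,v)$ in $\operatorname{gra}M$. Expanding a square, we can write this condition as

$$
\|a-b\|^2+\|u-v\|^2\le\|(a+u)-(b+v)\|^2. \tag{2.1}
$$

In particular, $J_M$ is then single-valued on $\operatorname{ran}(\mathrm{Id}+M)$. A monotone operator is maximal if no pair can be added to its graph without losing monotonicity. In that case $J_M$ is defined everywhere by Minty's theorem [13], so that (1.1) makes sense, and

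$$
\big[\,u_j\in Ma_j,\quad a_j\to a,\quad u_j\rightharpoonup u\,\big]\quad\Rightarrow\quad u\in Ma. \tag{2.2}
$$

Indeed, $\langle a-b\mid u-v\rangle=\lim_j\langle a_j-b\mid u_j-v\rangle\ge0$ for every $(b,v)\in\operatorname{gra}M$.

Given $z$, $A$, and $B$, we call a sequence $(y_n,p_{n+1},x_{n+1},q_n)_{n\in\mathbb N}$ in $\mathcal H^4$ a *trajectory* if

$$
(\forall n\in\mathbb N)\qquad
\begin{cases} p_{n+1}\in By_n\\ y_n+p_{n+1}=z-q_n\end{cases}
\quad\text{and}\quad
\begin{cases} q_{n+1}\in Ax_{n+1}\\ x_{n+1}+q_{n+1}=z-p_{n+1}.\end{cases}
\tag{2.3}
$$

Algorithm (1.1) generates a trajectory. The inclusions restate the definition of the resolvents, and the equations hold because $x_0+p_0+q_0=z$ and

$$
x_n+p_n+q_n=y_n+p_{n+1}+q_n=x_{n+1}+p_{n+1}+q_{n+1}.
$$

**Lemma 2.2** *Let $z\in\mathcal H$ and let $A$ and $B$ be monotone. Then any two trajectories, the second marked with primes, satisfy*

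$$
\sum_{n\in\mathbb N}\big(\|y'_n-y_n\|^2+\|x'_{n+1}-x_{n+1}\|^2\big)\le\|q'_0-q_0\|^2. \tag{2.4}
$$

*Proof.* By (2.3) and (2.1), applied first to $B$ and then to $A$,

$$
\|y'_n-y_n\|^2+\|p'_{n+1}-p_{n+1}\|^2\le\|q'_n-q_n\|^2, \tag{2.5}
$$

$$
\|x'_{n+1}-x_{n+1}\|^2+\|q'_{n+1}-q_{n+1}\|^2\le\|p'_{n+1}-p_{n+1}\|^2. \tag{2.6}
$$

Add these inequalities and sum over $n$. $\square$

We can now prove the theorem of Bauschke and Combettes.

**Theorem 2.3** [3, Theorem 2.4] *Let $A,B\colon\mathcal H\to2^{\mathcal H}$ be maximal monotone, let $z\in\mathcal H$, and run (1.1) from $x_0=z$ and $p_0=q_0=0$.*

(i) *If $z\in\operatorname{ran}(\mathrm{Id}+A+B)$, then $x_n\to J_{A+B}z$ and $y_n\to J_{A+B}z$.*

(ii) *If $z\notin\operatorname{ran}(\mathrm{Id}+A+B)$, then $\|p_n\|\to+\infty$ and $\|q_n\|\to+\infty$.*

*Proof.* Set $w_n=(y_n,x_{n+1})$, a point of the Hilbert space $\mathcal H\times\mathcal H$.

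(i): Write $z=x+p+q$, where $x=J_{A+B}z$, $p\in Bx$, and $q\in Ax$. The constant sequence $(x,p,x,q)$ is a trajectory, so (2.4) gives $\sum_n\|w_n-(x,x)\|^2\le\|q\|^2$. Hence $w_n\to(x,x)$.

(ii): Shifting the indices of a trajectory by $k\in\mathbb N$ produces another trajectory, so (2.4) gives

$$
(\forall k\in\mathbb N)\qquad\sum_{n\in\mathbb N}\|w_{n+k}-w_n\|^2\le\|q_k\|^2. \tag{2.7}
$$

Assume that $\|q_n\|\not\to+\infty$, say $\|q_{k_j}\|\le\rho$ with $1\le k_0<k_1<\cdots$. The term $n=0$ in (2.7) shows that $(w_{k_j})_{j\in\mathbb N}$ is bounded too. After passing to a subsequence, we have $q_{k_j}\rightharpoonup q$ and $w_{k_j}\rightharpoonup w=(y,x)$ for some $q,y,x\in\mathcal H$.

The case $k=1$ of (2.7) gives $w_{n+1}-w_n\to0$. Hence $w_{n+k_j}\rightharpoonup w$ as $j\to+\infty$, for each fixed $n$. By weak lower semicontinuity of the norm and Fatou's lemma for series,

$$
\sum_{n\in\mathbb N}\|w-w_n\|^2\le\liminf_{j\to+\infty}\sum_{n\in\mathbb N}\|w_{n+k_j}-w_n\|^2\le\rho^2. \tag{2.8}
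$$

Thus $y_n\to y$ and $x_n\to x$. Consequently $q_{n+1}-q_n=y_n-x_{n+1}\to y-x$, and averaging gives $q_n/n\to y-x$. Since $(q_{k_j})_{j\in\mathbb N}$ is bounded, $y=x$. Now (2.2), applied to

$$
q_{k_j}\in Ax_{k_j}\quad\text{and}\quad z-y_{k_j}-q_{k_j}\in By_{k_j},
$$

yields $q\in Ax$ and $z-x-q\in Bx$. Therefore $z\in x+Ax+Bx$, contrary to the hypothesis.

So $\|q_n\|\to+\infty$. Finally, (2.6) with $n=0$ and the shift by $k$ gives $\|p_{k+1}-p_1\|\ge\|q_{k+1}-q_1\|$. Hence $\|p_n\|\to+\infty$. $\square$

**Remark 2.4** Lemma 2.2 and its use in (i) are the standard telescoping argument for firmly nonexpansive maps (compare [5, Theorem 3.3]), written in the variables of (1.1). Comparing an orbit with its shifts and studying $q_n/n$ are also classical devices [2, 15]. The step that we have not found in the literature on these algorithms is (2.8), in which the shift tends to infinity inside the series. It is reminiscent of the fact that a cocycle of a mixing unitary representation is either bounded or proper [17].

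**Remark 2.5** The shortest earlier route to (ii) that we know combines [3] with [2]. It has five stages.

1. Recast (1.1) as the iteration of a composition $T$ of two auxiliary resolvents.
2. Prove that $T$ is averaged.
3. Prove the Baillon–Bruck–Reich identity $\lim\|T^{n+1}u-T^nu\|=\lim\|T^nu\|/n$ for averaged maps.
4. Obtain a fixed point of $T$ from the demiclosedness principle.
5. Convert that fixed point into a solution of $z\in x+Ax+Bx$.

The proof above has no stages 1, 2, and 5. Stage 3 is replaced by one passage to the limit in an inequality that is needed for (i) in any case. Because (2.8) delivers strong convergence, stage 4 reduces to the one-line fact (2.2).

## 3 The refinement for two convex functions

For subdifferentials, $(x_n)$ and $(y_n)$ converge even in case (ii) of Theorem 2.3, provided that the domains of the two functions intersect. The proof of this fact uses function values.

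**Notation 3.1** We write $\Gamma_0(\mathcal H)$ for the set of proper lower semicontinuous convex functions $\mathcal H\to\left]-\infty,+\infty\right]$. For $f\in\Gamma_0(\mathcal H)$, the domain, conjugate, and subdifferential of $f$ are $\operatorname{dom}f$, $f^*$, and $\partial f$, and $f^\vee=f(-\,\cdot)$. The function $f+\frac12\|\cdot-x\|^2$ has a unique minimizer $\operatorname{prox}_fx$, and its minimum value is $(\operatorname{env}f)(x)$.

We use the following basic facts [4]. The function $f$ is weakly lower semicontinuous. The operator $\partial f$ is maximal monotone, and $J_{\partial f}=\operatorname{prox}_f$. The Fenchel–Young inequality $f^*(u)\ge\langle x\mid u\rangle-f(x)$ holds, with equality when $u\in\partial f(x)$.

**Theorem 3.2** [3, Theorem 3.3] *Let $f,g\in\Gamma_0(\mathcal H)$ satisfy $\operatorname{dom}f\cap\operatorname{dom}g\ne\varnothing$, let $z\in\mathcal H$, and run (1.1) with $A=\partial f$ and $B=\partial g$ from $x_0=z$ and $p_0=q_0=0$.*

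(i) *$x_n\to\operatorname{prox}_{f+g}z$ and $y_n\to\operatorname{prox}_{f+g}z$.*

(ii) *If $f^*(\cdot+z)+\operatorname{env}(g^{*\vee})$ has no minimizer, then $\|p_n\|\to+\infty$ and $\|q_n\|\to+\infty$.*

*Proof.* (i): Set $h=\frac12\|\cdot-z\|^2$. Since $f+g\in\Gamma_0(\mathcal H)$, the function $h+f+g$ attains its minimum $\mu\in\mathbb R$ at $\bar x=\operatorname{prox}_{f+g}z$. For $n\ge1$, the inclusions in (2.3) provide affine minorants

$$
f_n=f(x_n)+\langle\cdot-x_n\mid q_n\rangle\le f\quad\text{and}\quad g_n=g(y_n)+\langle\cdot-y_n\mid p_{n+1}\rangle\le g.
$$

The equations in (2.3) say that the gradient of $h+f_n+g_n$ vanishes at $y_n$, and that the gradient of $h+f_{n+1}+g_n$ vanishes at $x_{n+1}$. Hence there are real numbers $\alpha_n$ and $\beta_n$ such that

$$
h+f_n+g_n=\alpha_n+\tfrac12\|\cdot-y_n\|^2\quad\text{and}\quad h+f_{n+1}+g_n=\beta_n+\tfrac12\|\cdot-x_{n+1}\|^2. \tag{3.1}
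$$

We have $f_n\le f=f_{n+1}$ at $x_{n+1}$, and $g_n\le g=g_{n+1}$ at $y_{n+1}$. Evaluating (3.1) at $x_{n+1}$, $y_{n+1}$, and $\bar x$ therefore gives, in turn,

$$
\alpha_n\le\beta_n,\qquad\beta_n+\tfrac12\|y_{n+1}-x_{n+1}\|^2\le\alpha_{n+1},\qquad\alpha_n+\tfrac12\|\bar x-y_n\|^2\le\mu. \tag{3.2}
$$

So $(\alpha_n)$ increases to a limit $\alpha\le\mu$, the sequence $(y_n)$ is bounded, and $x_n-y_n\to0$. By the last inequality in (3.2), it remains only to show that $\alpha=\mu$.

Set $e_n=(h+f)(x_n)+g(y_n)$. Every subsequence has a further subsequence along which $x_n$ and $y_n$ converge weakly to a common point. Weak lower semicontinuity thus gives $\liminf e_n\ge\mu$. Now evaluate the first identity of (3.1) at $x_n$. Since $x_n-y_n=p_{n+1}-p_n$, we obtain

$$
\alpha_n-e_n=\langle p_{n+1}-p_n\mid p_{n+1}\rangle-\tfrac12\|p_{n+1}-p_n\|^2=\tfrac12\|p_{n+1}\|^2-\tfrac12\|p_n\|^2. \tag{3.3}
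$$

If $\alpha<\mu$, the left-hand side eventually stays below a negative constant. This forces $\|p_n\|^2\to-\infty$, which is impossible. Hence $\alpha=\mu$.

(ii): By Theorem 2.3(ii), it suffices to show that $z\notin\operatorname{ran}(\mathrm{Id}+\partial f+\partial g)$. Suppose that $z=x+p+q$ with $q\in\partial f(x)$ and $p\in\partial g(x)$. For all $v,u\in\mathcal H$, the Fenchel–Young inequality gives

$$
\begin{aligned}
f^*(v+z)+g^*(u)+\tfrac12\|v+u\|^2
&\ge\langle x\mid z\rangle-f(x)-g(x)+\langle x\mid v+u\rangle+\tfrac12\|v+u\|^2\\
&\ge\langle x\mid z\rangle-f(x)-g(x)-\tfrac12\|x\|^2,
\end{aligned}
$$

with equality throughout at $(v,u)=(q-z,p)$. Taking the infimum over $u$, we see that $q-z$ minimizes $f^*(\cdot+z)+\operatorname{env}(g^{*\vee})$, contrary to the hypothesis. $\square$

**Remark 3.3** The numbers $\alpha_n$ and $\beta_n$ are values of a dual objective, and (3.2) is the dual ascent estimate of Gaffke and Mathar [12]. Pang [14] extended their approach to finitely many convex functions on a finite-dimensional space. In that approach, as in [6] and [16], the inner products involving the corrections are controlled along a subsequence by a lemma on square-summable sequences due to Boyle and Dykstra. For two functions, the identity (3.3) makes that lemma unnecessary.

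**Remark 3.4** Theorem 1.1 is the case of Theorem 3.2(i) in which $f$ and $g$ are the indicator functions of $U$ and $V$.
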